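\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}
\usepackage[english]{babel}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{conjecture}{Conjecture}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\xb}{\mathbf{x}}
\newcommand{\tb}{\mathbf{t}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Texp}{T_{\exp}}

\title{Who invests where in a Fragile multi-CPR Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a Fragile multi-CPR Game, prospect-theoretic players divide a unit endowment among several common-pool resources, each of which may fail when overused. Under the standing assumptions of Pelekis et al.~\cite{PPATP}, we ask which zero-one matrices can record who invests where at an equilibrium. When all sensitivity parameters are smaller than one, we show that these are exactly the matrices without zero columns that record which points lie above which lines in the plane, and that recognising them is complete for the existential theory of the reals. A single risk neutral player changes the answer. Our main result is that an algorithm recognising the matrices which arise when such a player is allowed would decide the first-order theory of the real exponential field. For games with constant rates of return the converse holds too, so that recognition is decidable if and only if Tarski's exponential function problem has a positive solution.
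\end{abstract}

\section{Prologue, related work and main results}

This article is about what can be observed at an equilibrium of a resource sharing game. A common-pool resource (CPR), such as a fishing ground or a shared server, rewards its users as long as it survives, and is more likely to collapse the more it is used. Hota, Garg and Sundaram~\cite{Hota} modelled this situation by the \emph{Fragile CPR Game}, whose players weigh gains against losses as in prospect theory~\cite{KT}. Pelekis, Promponas, Alvarado, Tsiropoulou and Papavassiliou~\cite{PPATP} extended the model to several resources. They proved that the resulting \emph{Fragile multi-CPR Game} has a Generalized Nash equilibrium, and studied the size of the set of equilibria.

Two families of sets appear throughout the proofs in~\cite{PPATP}: the \emph{effective CPRs} of a player, which are those she invests in, and the \emph{support} of a CPR, which consists of its investors. They are the rows and the columns of one zero-one matrix. This matrix is also what an outsider is most likely to see, since it is easier to learn which boats visit which fishing grounds than to measure risk attitudes or probabilities of collapse. We ask:
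\begin{center}
\emph{Which zero-one matrices occur at an equilibrium?}
\end{center}

To our knowledge, this question has not been considered. With one CPR it has little content: a player invests exactly when the total investment is below her personal threshold (see~\cite{Hota} and~\cite[Section~6]{PPATP}). The closest result on several resources that we know of is due to Sonin, Gaitsgori and Malinovsky~\cite{SGM}. They study a different allocation game, in which players differ only in their budgets, and show that the sets of projects used by the players are nested. In a Fragile multi-CPR Game the answer turns out to involve arrangements of lines and, in general, a problem of Tarski.

Some decision problems of a similar flavour are known. Peters~\cite{Peters} showed that recognising Euclidean preference profiles in the plane is complete for the existential theory of the reals. Cardinal and Hoffmann~\cite{CH} showed that visibility graphs of points on a grid can be recognised if and only if the existential theory of the rationals is decidable. Tarski's problem has appeared in connection with neural networks~\cite{HHKV,IZBK}, where the exponential function is built into the gates of the input. The input of our problem is a bare zero-one matrix.

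\subsection{The Fragile multi-CPR Game}

We recall the model of~\cite{PPATP}, writing $[n]=\{1,\ldots,n\}$. There are $n$ players and $m$ CPRs. Player $i$ chooses a vector $\xb_i=(x_{i1},\ldots,x_{im})$ in
\[
C_m=\Big\{(x_1,\ldots,x_m)\in[0,1]^m:\sum_j x_j\le 1\Big\},
\]
and $X_j=\sum_i x_{ij}$ denotes the total investment in CPR $j$. This CPR fails with probability $p_j(X_j)$, and otherwise has rate of return $\mR_j(X_j)>1$. Player $i$ has a \emph{sensitivity parameter} $a_i$ and a \emph{loss aversion parameter} $k_i$, and her utility is $\sum_j x_{ij}^{a_i}\mF_{ij}(X_j)$, where
\[
\mF_{ij}(X)=(\mR_j(X)-1)^{a_i}(1-p_j(X))-k_i\,p_j(X).
\]
She is \emph{risk neutral} if $a_i=k_i=1$. All games in this article satisfy the following assumption, which is~\cite[Assumption~2]{PPATP}.

\begin{assumption}\label{ass}
For all $i\in[n]$ and $j\in[m]$:
\begin{enumerate}
\item $p_j(0)=0$, and $p_j(X)=1$ for $X\ge1$.
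\item $a_i\in(0,1]$ and $k_i>0$.
\item $\mF_{ij}$ is continuous on $[0,1]$, and $\mF_{ij}',\mF_{ij}''<0$ on $(0,1)$.
\end{enumerate}
\end{assumption}

Thus $\mF_{ij}$ has a unique zero $\omega_{ij}\in(0,1)$. Let $X_j^{-i}=X_j-x_{ij}$. The constraint policy of~\cite{PPATP} allows player $i$ those $\xb_i\in C_m$ for which
\begin{equation}\label{policy}
x_{ij}\le(\omega_{ij}-X_j^{-i})^+\quad\text{for all }j\in[m],
\end{equation}
where $t^+=\max\{t,0\}$.

\begin{definition}[GNE]
A \emph{Generalized Nash equilibrium} is a profile $\xb=(\xb_1,\ldots,\xb_n)$ in which every $\xb_i$ satisfies~\eqref{policy} and maximises the utility of player $i$ subject to~\eqref{policy}.
\end{definition}

As in~\cite{PPATP}, a player is of \emph{Type~I} at a GNE if $\sum_jx_{ij}<1$, and of \emph{Type~II} otherwise.

\subsection{Investment patterns}

\begin{definition}[Pattern]
The \emph{pattern} of a GNE $\xb$ is the matrix $S\in\{0,1\}^{n\times m}$ with $S_{ij}=1$ if and only if $x_{ij}>0$. For a class $\fG$ of games, $\mathcal P(\fG)$ is the set of patterns of all GNEs of all games in $\fG$.
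\end{definition}

A \emph{configuration} is a finite list of points and non-vertical lines in $\R^2$. Its pattern has a row for each line and a column for each point, with entry $1$ if the point lies strictly above the line and $0$ otherwise. We call such matrices \emph{point-line patterns}. Recall that $\exists\R$ is the class of problems which reduce in polynomial time to the existential theory of the real field (see~\cite{Matousek}).

\begin{theorem}\label{thm:lines}
For a zero-one matrix $S$ the following are equivalent.
\begin{enumerate}
\item $S$ is the pattern of a GNE of a game with $a_i<1$ for all $i$.
\item $S$ is a point-line pattern and has no zero column.
\item $S$ is the pattern of a GNE, with all players of Type~I, of a game with constant rates of return and $a_i<1<k_i$ for all $i$.
\end{enumerate}
Deciding whether a given matrix has these properties is $\exists\R$-complete.
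\end{theorem}

Assumption~\ref{ass} also permits $a_i=1$. One familiar property of point-line patterns survives in this generality.

\begin{theorem}\label{thm:count}
At a GNE of any game with $m$ CPRs, the players have at most $1+m+\binom m2$ distinct sets of effective CPRs. The bound is attained for every $m$.
\end{theorem}

The characterisation itself does not survive. Let $\fG_c$ be the class of games with constant rates of return. Let $\fG_1\subset\fG_c$ consist of those games in which one player is risk neutral and all others satisfy $a_i<1<k_i$.

\begin{theorem}\label{thm:bent}
Some matrix in $\mathcal P(\fG_1)$ is not a point-line pattern.
\end{theorem}

One might hope to repair Theorem~\ref{thm:lines} with some other checkable criterion. Our main result shows what this would entail. Let $\Texp$ be the set of first-order sentences that are true in $(\R,+,\cdot,<,\exp)$. Tarski~\cite{Tarski} asked whether $\Texp$ is decidable. Macintyre and Wilkie~\cite{MW} proved that it is, provided the real form of Schanuel's conjecture holds. No unconditional answer is known; see~\cite{BG} for a recent account.

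\begin{theorem}\label{thm:main}
\begin{enumerate}
\item Let $\fG$ be any class of games containing $\fG_1$, for instance the class of all games satisfying Assumption~\ref{ass}. Then $\Texp$ is Turing reducible to $\mathcal P(\fG)$.
\item Both $\mathcal P(\fG_1)$ and $\mathcal P(\fG_c)$ are Turing equivalent to $\Texp$.
\end{enumerate}
\end{theorem}

In other words, for constant rates of return, one can decide which tables of ``who invests where'' are consistent with equilibrium if and only if Tarski's problem has a positive solution. For arbitrary rates of return we prove only the ``only if'' direction; see Conjecture~\ref{conj}.

\subsection{Outline of the proofs of the main results}

At a GNE, every CPR determines a point of the positive quadrant and every player determines a curve, and a player invests in the CPRs that lie above her curve. The curves of players with $a_i<1$ are straight in logarithmic coordinates. Conversely, we build a game around given points and lines. This yields Theorems~\ref{thm:lines} and~\ref{thm:count}.

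In the same coordinates, the curve of a risk neutral player of Type~II can be any of a family of translates of the graph of
\begin{equation}\label{f}
f(x)=\log\frac{1+e^x}{2}.
\end{equation}
For Theorem~\ref{thm:main} we let the other players do arithmetic, using von Staudt's constructions in the manner of Mn\"ev~\cite{Mnev} and Shor~\cite{Shor}, while the risk neutral player supplies values of $f$.

There are three obstacles. First, the available lines have negative slopes, whereas $f$ is increasing, so the arithmetic must be done with restricted slopes. Second, a pattern does not reveal which players have $a_i=1$. We therefore use two groups of players, arranged so that at least one group consists of straight lines in one of the two coordinate systems. Third, a pattern cannot force any equality, and it determines coordinates only up to an unknown projective map. The key step is that all projective images of all the players' curves satisfy differential equations from one finite-dimensional space. As a result, a \emph{fixed} number of test points can force such a curve to be \emph{arbitrarily} close to the graph of $f$.

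\subsection{Organization}

Section~\ref{sec:curves} passes from games to points and curves, and Section~\ref{sec:games} goes in the opposite direction. Theorems~\ref{thm:lines} and~\ref{thm:count} are proved in Section~\ref{sec:first}. Section~\ref{sec:cert} encodes polynomial inequalities in patterns, and Section~\ref{sec:aux} studies the differential equations just mentioned. Theorems~\ref{thm:bent} and~\ref{thm:main} are proved in Section~\ref{sec:main}. Section~\ref{sec:end} lists what remains open.

\section{Threshold curves}\label{sec:curves}

We begin with the first order conditions of~\cite[Section~4]{PPATP}, in a form that also covers unused CPRs. Given a number $\kappa_i\ge0$, put $\bar\kappa_i=\kappa_i$ if $a_i=1$, and $\bar\kappa_i=0$ if $a_i<1$.

\begin{lemma}\label{lem:foc}
A profile $\xb\in C_m^n$ is a GNE if and only if $X_j<1$ for all $j$ and there are numbers $\kappa_i\ge0$, with $\kappa_i=0$ whenever $\sum_jx_{ij}<1$, such that for all $i,j$
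\begin{align}
x_{ij}>0\ &\Longrightarrow\ x_{ij}^{a_i-1}\big(a_i\mF_{ij}(X_j)+x_{ij}\mF_{ij}'(X_j)\big)=\kappa_i,\label{foc1}\\
x_{ij}=0\ &\Longrightarrow\ \mF_{ij}(X_j)\le\bar\kappa_i.\label{foc2}
\end{align}
In this case, $x_{ij}>0$ if and only if $\mF_{ij}(X_j)>\bar\kappa_i$.
\end{lemma}
\begin{proof}
If $x_{ij}>0$ at a GNE, then $X_j\le\omega_{ij}<1$. So we may assume that all $X_j<1$. Since $\mF_{ij}'<0$, the equation in~\eqref{foc1} implies $\mF_{ij}(X_j)>\bar\kappa_i$. This gives the last statement, and shows that~\eqref{foc1} implies~\eqref{policy}.

Fix $i$. If $X_j^{-i}\ge\omega_{ij}$, then~\eqref{policy} forces $x_{ij}=0$, and~\eqref{foc2} holds. For every other $j$, the function $u_j(x)=x^{a_i}\mF_{ij}(x+X_j^{-i})$ is concave on $[0,\omega_{ij}-X_j^{-i}]$, as one sees by differentiating twice. It vanishes at the endpoints and is positive between them. By Lagrangian duality, a feasible $\xb_i$ is optimal if and only if, for some $\kappa_i$ as in the statement, each of these $x_{ij}$ maximises $u_j(x)-\kappa_ix$ on its interval. The right endpoint is never a maximiser. An interior point is one exactly when~\eqref{foc1} holds. The point $0$ is one exactly when $u_j'(0+)\le\kappa_i$. This is equivalent to~\eqref{foc2}, because $u_j'(0+)=\mF_{ij}(X_j^{-i})$ if $a_i=1$, while both conditions fail if $a_i<1$.
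\end{proof}

\begin{lemma}\label{lem:threshold}
For every GNE there are points $(s_j,w_j)\in(0,\infty)^2$ such that $x_{ij}>0$ if and only if $w_j>\gamma_i(s_j)$, where
\[
\gamma_i(s)=\begin{cases}k_i^{1/a_i}s^{1-1/a_i},&\text{if }a_i<1,\\ k_i+\kappa_i(1+s),&\text{if }a_i=1.\end{cases}
\]
\end{lemma}
\begin{proof}
Let $r_j=\mR_j(X_j)-1$ and $\hat p_j=p_j(X_j)$. By Lemma~\ref{lem:foc},
\begin{equation}\label{accept}
x_{ij}>0\iff r_j^{a_i}(1-\hat p_j)-k_i\hat p_j>\bar\kappa_i.
\end{equation}
We have $\hat p_j<1$, since either $X_j=0$ or some player invests in $j$. If $\hat p_j=0$, replace it by a small positive number. The expression in~\eqref{accept} then decreases slightly, so the equivalence stays true. Put $s_j=(1-\hat p_j)/\hat p_j$ and $w_j=r_js_j$. On division by $\hat p_j$, the inequality in~\eqref{accept} becomes
$w_j^{a_i}s_j^{1-a_i}>k_i+\bar\kappa_i(1+s_j)$.
\end{proof}

\begin{remark}\label{rem:charts}
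We refer to $(s,w)$ as the \emph{linear chart} and to $(\sigma,\tau)=(\log s,\log w)$ as the \emph{logarithmic chart}. If $a_i=1$, the curve $w=\gamma_i(s)$ is straight in the linear chart. If $a_i<1$, it is the straight line $a_i\tau+(1-a_i)\sigma=\log k_i$ in the logarithmic chart. The situation resembles Moulton's non-Desarguesian plane~\cite{Moulton}, where a line is bent or straight according to the sign of its slope.
\end{remark}

\section{From points and lines to games}\label{sec:games}

If $\mR_j\equiv1+r_j$ is constant, then $\mF_{ij}=r_j^{a_i}-(r_j^{a_i}+k_i)p_j$. The third part of Assumption~\ref{ass} then says that $p_j$ is continuous on $[0,1]$ with $p_j',p_j''>0$ on $(0,1)$. A function with these properties and with $p(0)=0$, $p(1)=1$ will be called a \emph{convex failure function}.

\begin{lemma}\label{lem:interp}
Let $X\in(0,1)$. There is a convex failure function with $p(X)=\hat p$ and $p'(X)=\beta$ if and only if
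\begin{equation}\label{jet}
0<\frac{\hat p}{X}<\beta<\frac{1-\hat p}{1-X}.
\end{equation}
\end{lemma}
\begin{proof}
Necessity follows from strict monotonicity and strict convexity. Conversely, as $u$ ranges over the smooth functions on $[0,1]$ with $u,u'>0$, the triples
\[
\Big(\frac1X\int_0^Xu,\ u(X),\ \frac1{1-X}\int_X^1u\Big)
\]
form a convex cone. Approximating step functions, we see that its closure contains $(1,1,1)$, $(0,1,1)$ and $(0,0,1)$. A convex set in $\R^3$ contains the interior of its closure, so the cone contains every triple with $0<t_1<t_2<t_3$. Choose $u$ giving the triple in~\eqref{jet}, and let $p(t)=\int_0^tu$.
\end{proof}

\begin{lemma}\label{lem:realise}
Let $(\sigma_j,\tau_j)\in\R^2$, $a_i\in(0,1)$ and $b_i\in\R$, for $j\in[m]$ and $i\in[n]$. Put $h_{ij}=a_i\tau_j+(1-a_i)\sigma_j-b_i$, and suppose that for every $j$ there is an $i$ with $a_i(e^{h_{ij}}-1)>1$.
\begin{enumerate}
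\item Some game in $\fG_c$, with these $a_i$ and with all $k_i>1$, has a GNE in which all players are of Type~I, and $x_{ij}>0$ if and only if $h_{ij}>0$.
\item Some game in $\fG_1$, with an additional player $0$ and two additional CPRs, has a GNE such that, for $i\in[n]$ and $j\in[m]$,
\[
x_{ij}>0\iff h_{ij}>0\qquad\text{and}\qquad x_{0j}>0\iff\tau_j>f(\sigma_j).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For a small $\kappa>0$, define
\[
s_j=\frac{1+\kappa}{\kappa}e^{\sigma_j},\qquad w_j=2(1+\kappa)e^{\tau_j},\qquad k_i=2^{a_i}(1+\kappa)\kappa^{a_i-1}e^{b_i},
\]
and put $r_j=w_j/s_j$ and $\hat p_j=1/(1+s_j)$. Then $w_j^{a_i}s_j^{1-a_i}=k_ie^{h_{ij}}$, and hence
\[
\hat F_{ij}:=r_j^{a_i}(1-\hat p_j)-k_i\hat p_j=k_i\hat p_j(e^{h_{ij}}-1).
\]
Set $x_{ij}=a_i\hat F_{ij}^+/(r_j^{a_i}+k_i)$. As $\kappa\to0$ we have $r_j,\hat p_j\to0$ and $k_i\to\infty$, so that $x_{ij}/\hat p_j\to a_i(e^{h_{ij}}-1)^+$. For small $\kappa$ it follows that $k_i>1$, that $\sum_jx_{ij}<1$, and that $\hat p_j<X_j<1$. The last inequalities give~\eqref{jet} with $\beta=1$. Let $\mR_j\equiv1+r_j$, and let $p_j$ be a convex failure function with $p_j(X_j)=\hat p_j$ and $p_j'(X_j)=1$. Then $\mF_{ij}(X_j)=\hat F_{ij}$ and $\mF_{ij}'(X_j)=-(r_j^{a_i}+k_i)$, so the conditions of Lemma~\ref{lem:foc} hold with all $\kappa_i=0$. This proves the first statement.

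For the second, keep these numbers and add a risk neutral player $0$, with $\kappa_0=\kappa$ and
\[
x_{0j}=\frac{\big(r_j(1-\hat p_j)-\hat p_j-\kappa\big)^+}{1+r_j},\qquad j\in[m].
\]
This is positive if and only if $w_j>1+\kappa(1+s_j)$, that is, if and only if $\tau_j>f(\sigma_j)$. It tends to $0$ with $\kappa$. Hence the new totals still satisfy $\hat p_j<X_j<1$, and we choose $p_j$ as before, at the new totals. Conditions~\eqref{foc1} and~\eqref{foc2} then hold for all players and all $j\in[m]$.

It remains to exhaust the budget of player $0$. Let her alone invest $X=\frac12(1-\sum_{j\le m}x_{0j})$ in each of two further CPRs, which have constant rate of return $2$ and
\[
p(X)=\frac18,\qquad p'(X)=\frac{3/4-\kappa}{2X}.
\]
As $\kappa\to0$, the three numbers in~\eqref{jet} tend to $\frac14,\frac34,\frac74$, so such a $p$ exists. On these CPRs, \eqref{foc1} for player $0$ reads $\frac34-2Xp'(X)=\kappa$, and~\eqref{foc2} for $i\in[n]$ reads $(7-k_i)/8\le0$. Both hold when $\kappa$ is small.
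\end{proof}

\section{Proofs of Theorems~\ref{thm:lines} and~\ref{thm:count}}\label{sec:first}

A \emph{simple pseudoline arrangement} is a finite family of graphs of continuous functions $\R\to\R$ such that every two meet exactly once, and cross there, and no three have a common point. Its \emph{description} lists the vertical order of the curves near $-\infty$ and, for each curve, the order in which it meets the others.

\begin{theorem}[Mn\"ev~\cite{Mnev}, Shor~\cite{Shor}; see also~\cite{Matousek}]\label{thm:mnev}
It is $\exists\R$-complete to decide whether the description of a simple pseudoline arrangement is also the description of an arrangement of straight lines.
\end{theorem}

We shall use more than once that raising all lines of a configuration slightly removes all incidences and does not change the pattern.

\begin{proof}[Proof of Theorem~\ref{thm:lines}]
Clearly (3) implies (1). Assume (1). Then $S$ is a point-line pattern, by Lemma~\ref{lem:threshold} and Remark~\ref{rem:charts}. A zero column would contradict~\eqref{foc2}, since $\mF_{ij}(0)>0$. Hence (2) holds.

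Assume (2). After a shear that preserves vertical lines, all lines have negative slope, so they can be written as $a_i\tau+(1-a_i)\sigma=b_i$ with $a_i\in(0,1)$. A dilation multiplies all $h_{ij}$ by a constant as large as we please. As no column is zero, Lemma~\ref{lem:realise} applies and gives (3).

Property (2) is expressed by an existential sentence of polynomial length. For hardness, take a simple arrangement of at least three pseudolines. Let $S$ have a row for each pseudoline and a column for each cell except the bottom one, with entry $1$ if the cell is above the pseudoline. This matrix has no zero column and can be computed from the description in polynomial time. If the description comes from straight lines, then $S$ is a point-line pattern.

Conversely, let a configuration without incidences have pattern $S$, and add a point below all lines. Any three pseudolines have seven cells. So the corresponding three lines form a triangle, and miss the same one of the eight zero-one vectors. For lines and pseudolines alike, when the three curves are listed in their order near $-\infty$, the missing vector is $(1,0,1)$ or $(0,1,0)$, according as the middle curve passes below or above the crossing of the other two. Hence the two arrangements have the same middle curve in every triple. After a reflection in a vertical line, if necessary, they have the same order near $-\infty$. The missing vectors now determine the order of any two crossings along any curve, so the descriptions coincide. Theorem~\ref{thm:mnev} completes the proof.
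\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Two distinct functions $\gamma_i$ from Lemma~\ref{lem:threshold} agree in at most one point. Indeed, either both are powers, or both are affine, or one is strictly decreasing and the other is non-decreasing.

Suppose that three columns of the pattern contain all eight zero-one vectors as rows. If two of them had the same $s_j$, then every investor in the lower point would invest in the higher one. So we may label them such that $s_1<s_2<s_3$. Let players $i$ and $i'$ have rows $(1,0,1)$ and $(0,1,0)$. Then $\gamma_i-\gamma_{i'}$ is negative at $s_1$ and $s_3$ and positive at $s_2$, so it has two zeros, a contradiction. By the Sauer--Shelah lemma~\cite{Sauer}, a zero-one matrix with $m$ columns and no such triple has at most $1+m+\binom m2$ distinct rows.

For sharpness, take $m$ points with distinct abscissae, no three collinear. The non-vertical lines through them form, in the plane of slopes and intercepts, $m$ lines in general position. Choose one line from each of the resulting $1+m+\binom m2$ cells and apply Theorem~\ref{thm:lines}.
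\end{proof}

\section{Certificates}\label{sec:cert}

In this section a point $z=(x,y)$ is identified with the vector $(x,y,1)$. The line $y=\mu x+c$ is identified both with $(\mu,c)\in\R^2$ and with the linear form $\ell(x,y,t)=y-\mu x-ct$. The \emph{sign} of the pair $(\ell,z)$ is the sign of $\ell(z)$. Note that $\ell(z)$ is affine in $\ell$ and in $z$ separately.

\begin{definition}[Certificate]
A zero-one matrix with at least $L$ columns \emph{certifies} a set $\Omega\subset(\R^2)^L$ if the following holds. Whenever a configuration has this pattern, and $\tilde Z_1,\ldots,\tilde Z_L$ are its first $L$ points, there exist $Z^*\in\Omega$, $G\in GL_3(\R)$ and $t_1,\ldots,t_L>0$ such that $GZ_l^*=t_l\tilde Z_l$ for all $l\in[L]$.
\end{definition}

Since the $t_l$ are positive, the projective map induced by $G$ sends the convex hull of the $Z_l^*$ onto that of the $\tilde Z_l$, and sends segments in it to segments. If $\Omega$ is given by a first-order formula in the language of ordered rings, then it is decidable whether a given matrix certifies $\Omega$, by Tarski's theorem~\cite{Tarski}.

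Our aim is to produce certificates from lines with almost equal slopes. The first lemma is a version of the standard device for removing incidences from a constructible configuration (see~\cite{Mnev,Shor,Matousek}).

A \emph{construction} is a configuration $e_1,\ldots,e_\nu$ in which each $e_k$ is assigned at most two \emph{parents}. These are earlier elements of the other kind, incident to $e_k$, and geometrically distinct if there are two. A \emph{copy} of it is a construction $\tilde e_1,\ldots,\tilde e_\nu$, with the same kinds and the same assignment of parents, which reproduces all non-zero signs of the original.

\begin{lemma}\label{lem:scatter}
Consider a construction with $\nu$ elements whose lines have slopes in an open interval $I$. There is a configuration $\mK$ with at most $4\nu$ elements and slopes in $I$, containing the parentless points, with the following property. For every configuration with the same pattern as $\mK$, the points corresponding to the parentless points are the parentless points of some copy.
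\end{lemma}
\begin{proof}
For $k=\nu,\nu-1,\ldots,1$ in turn, replace $e_k$ by a cluster $\mK_k$. If $e_k$ has no parents, let $\mK_k=\{e_k\}$. If it has $t\in\{1,2\}$ parents, let $\mK_k$ consist of $2^t$ elements near $e_k$, one for each choice of non-zero signs against the parents. This is possible because distinct lines through a point have distinct slopes, and distinct points on a non-vertical line have distinct abscissae. Take the cluster so near $e_k$ that slopes stay in $I$, and that it inherits every non-zero sign between $e_k$ and an element present at this stage. Let $\mK$ consist of all the clusters.

Consider a configuration with the same pattern, with clusters $\tilde\mK_k$. After raising its lines slightly, it reproduces all non-zero signs of $\mK$. We choose $\tilde e_k$ in the convex hull of $\tilde\mK_k$, for $k=1,\ldots,\nu$ in turn. Suppose that $e_k$ has $t\ge1$ parents. Each member of $\tilde\mK_k$ has one and the same sign against the whole cluster of a parent, and hence against the element already chosen for that parent. Evaluation against the chosen parents is therefore an affine map to $\R^t$ which sends $\tilde\mK_k$ to a set meeting all $2^t$ open orthants. Such a set contains the origin in its convex hull, so we can choose $\tilde e_k$ incident to its parents. If $t=2$, the parents are distinct, since some member of $\tilde\mK_k$ has opposite signs against them.

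Finally, a non-zero sign between $e_k$ and $e_l$ is shared by all pairs in $\tilde\mK_k\times\tilde\mK_l$, and hence by $(\tilde e_k,\tilde e_l)$.
\end{proof}

\begin{lemma}\label{lem:machine}
From a first-order formula in the language of ordered rings that defines an open set $\Omega\subset(\R^2)^L$, one can compute an integer $M$ with the following property. For every $Z$ in a dense subset of $\Omega$ and every non-empty open interval $I$, some configuration with at most $M$ elements, with slopes in $I$ and first points $Z_1,\ldots,Z_L$, has a pattern that certifies $\Omega$.
\end{lemma}
\begin{proof}
By quantifier elimination, compute non-zero integer polynomials $Q_1,\ldots,Q_r$ whose signs determine membership in $\Omega$. The dense subset consists of the $Z\in\Omega$ at which none of them vanishes.

\emph{Step 1: arithmetic.} We work in the real projective plane. Let $Z_{L+1},\ldots,Z_{L+4}$ be the \emph{frame} $(0,0),(1,0),(0,1),(1,1)$. From the six lines joining the frame points we obtain, by intersecting and joining, the line at infinity $\ell_\infty$. With it we can draw the parallel to a finite line through a finite point.

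Represent a number $\alpha$ by the point $(\alpha,\alpha)$. Horizontal and vertical lines convert a point into its two coordinates and back. The line through $(0,\gamma)$ parallel to the join of $(0,0)$ and $(1,\beta)$ meets $x=\alpha$ at height $\alpha\beta+\gamma$, and the line $x+y=1$ meets $x=2$ at height $-1$. Hence we can compute a \emph{program} of joins and intersections which, run on any $Z\in(\R^2)^L$ and the frame, produces the six joins, $\ell_\infty$, and the points $z_k=(Q_k(Z),Q_k(Z))$. It never joins equal points or intersects equal lines. If $\ell_0$ is the line $x=0$, then
\begin{equation}\label{cross}
Q_k(Z)=\frac{\ell_0(z_k)\,\ell_\infty(Z_{L+4})}{\ell_\infty(z_k)\,\ell_0(Z_{L+4})}.
\end{equation}
The right side does not depend on the vectors and forms chosen to represent the points and lines, and is invariant under projective maps.

\emph{Step 2: restricting the slopes.} Fix $Z$ in the dense subset and run the program. Choose a line $\lambda$, with slope in $I$, that contains no point of the run, finite or infinite, the $Z_l$ included. Choose finite points $O,U\notin\lambda$ such that $O$ is on no line of the run and, for all $l\le L+4$:
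\begin{itemize}
\item the lines $OU$, $OZ_l$ and $UZ_l$ have slopes in $I$;
\item $Z_l\notin OU$, and $UZ_l$ is not parallel to $\lambda$.
\end{itemize}
To do so, take $O$ and $U$ far away in opposite directions along $\lambda$, and perturb them. For $\delta\ne0$ let
\begin{equation}\label{homology}
H(z)=z-(1-\delta)\frac{\lambda(z)}{\lambda(O)}\,O.
\end{equation}
As a projective map, $H$ fixes the points of $\lambda$ and preserves each line through $O$. It sends a line $\ell$ to $\ell+(\delta^{-1}-1)\frac{\ell(O)}{\lambda(O)}\lambda$. Hence, as $\delta\to0$, the image of a line not through $O$ tends to $\lambda$. The image of a point not on $\lambda$ is finite for all but at most one $\delta$. Fix $\delta$ such that $U$ and all points of the run have finite images, and the lines $UZ_l$ and all lines of the run have images with slopes in $I$.

Now form the following construction. Its parentless elements are $Z_1,\ldots,Z_{L+4}$, $O$, $U$ and $\lambda$. Next come the line $OU$ and the point $U'=H(U)$, whose only parent is $OU$. Then, for each $l$, come
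\[
OZ_l,\qquad UZ_l,\qquad W_l=UZ_l\cap\lambda,\qquad U'W_l,\qquad Z_l'=OZ_l\cap U'W_l,
\]
with the indicated parents. Here $U'W_l=H(UZ_l)$ and $Z_l'=H(Z_l)$. Last comes the run of the program on $Z_1',\ldots,Z_{L+4}'$, which is the image under $H$ of the original run. We write $\ell_\infty'=H(\ell_\infty)$. All slopes lie in $I$, and the number $\nu$ of elements depends only on $L$ and the program. Put $M=4\nu$ and apply Lemma~\ref{lem:scatter}.

\emph{Step 3: copies.} It remains to find $Z^*$ and $G$ for an arbitrary copy. The points $\tilde O,\tilde U,\tilde U'$ are collinear and not on $\tilde\lambda$. We have $\tilde U\ne\tilde O$, and also $\tilde U'\ne\tilde O$ because $U'\notin OZ_1$. So there is a map $\tilde H$ of the form~\eqref{homology}, with data $\tilde O,\tilde\lambda$ and some $\tilde\delta\ne0$, that sends $\tilde U$ to $\tilde U'$. The image of $\tilde Z_l$ lies on both parents of $\tilde Z_l'$, and therefore equals $\tilde Z_l'$.

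No three of $\tilde Z_{L+1}',\ldots,\tilde Z_{L+4}'$ are collinear, since their joins belong to the copy and non-incidences are reproduced. Let $g\in GL_3(\R)$ send the frame to these points, and let $Z_l^*$ be the preimage of $\tilde Z_l'$. The last part of the copy is the image under $g$ of the run on $Z^*$. The points $Z_l^*$ are finite, because $\tilde Z_l'\notin\tilde\ell_\infty'$. The four factors corresponding to those in~\eqref{cross} are non-zero in the construction, and keep their signs in the copy. Hence $Q_k(Z^*)$ has the sign of $Q_k(Z)$ for all $k$, and $Z^*\in\Omega$.

Write $gZ_l^*=u_l\tilde Z_l'$ and $\tilde H\tilde Z_l=v_l\tilde Z_l'$, as vectors. Then $G=\tilde H^{-1}g$ satisfies $GZ_l^*=t_l\tilde Z_l$ with $t_l=u_l/v_l$. The form $\tilde\ell_\infty'\circ g$ is a multiple of the third coordinate, and $\tilde\lambda\circ\tilde H=\tilde\delta\tilde\lambda$. Applying $\tilde\ell_\infty'$ to the first equation and $\tilde\lambda$ to the second, we get
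\[
t_l=c\cdot\frac{\tilde\lambda(\tilde Z_l')}{\tilde\lambda(\tilde Z_l)\,\tilde\ell_\infty'(\tilde Z_l')},
\]
with $c\ne0$ independent of $l$. The sign of the fraction is the same in all copies. For the construction itself we may take $g=\tilde H=H$ and $t_l=1$, so this sign does not depend on $l$. Replacing $G$ by $-G$ if necessary, all $t_l$ are positive.
\end{proof}

\section{Auxiliary functions}\label{sec:aux}

Call a smooth function $\phi$ on an open interval \emph{admissible} if
\begin{equation}\label{ode}
A(x,\phi)\,\phi''=B(\phi',\,x\phi'-\phi)
\end{equation}
for some non-zero pair $E=(A,B)$ of real polynomials in two variables, each of degree at most $3$. The function $f$ in~\eqref{f} satisfies $f''=f'(1-f')$. We denote the corresponding pair by $E_0$, so that $A=1$ and $B(q,u)=q(1-q)$.

\begin{lemma}\label{lem:admissible}
\begin{enumerate}
\item In either chart, the threshold curve of every player is the graph of a convex admissible function.
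\item If a projective map sends the graph of a smooth function $\phi$ into the graph of an admissible function, then $\phi$ is admissible.
\item If $f$ satisfies~\eqref{ode} on some interval, then $(A,B)\in\R E_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The functions in the first statement are affine, or of the form $cx^{-\mu}$ on $(0,\infty)$, or of the form $\log(c+c'e^x)$, where $c,c',\mu>0$. They are convex, and satisfy $\phi''=0$, $\mu\phi\phi''=(\mu+1)\phi'^2$ and $\phi''=\phi'(1-\phi')$, respectively.

For the second statement, put $z=(x,\phi,1)$. Then $\det(z,z',z'')=\phi''$ and $z\times z'=(-\phi',1,x\phi'-\phi)$. So admissibility means that
\[
\hat A(z)\det(z,z',z'')=\hat B(z\times z')
\]
for some cubic forms $\hat A,\hat B$ on $\R^3$, not both zero. Multiplying $z$ by a non-vanishing function multiplies both sides by its sixth power. A change of parameter multiplies both sides by the cube of its derivative. An invertible linear map applied to $z$ multiplies the determinant by a non-zero constant and acts on $z\times z'$ by an invertible linear map, so it only changes the forms. The statement follows.

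For the third, we check that $x,f,f'$ are algebraically independent. Let $P(x,f,f')=0$ on an interval. Analytic continuation around $\pi\sqrt{-1}$ adds $2\pi\sqrt{-1}$ to $f$ and does not change $f'=e^x/(1+e^x)$. Repeating this gives $P(x,y,f'(x))=0$ identically in $x$ and $y$. As $f'$ is non-constant and has period $2\pi\sqrt{-1}$, we get $P=0$. Consequently
\[
A(x,y)\,q(1-q)=B(q,xq-y)
\]
identically in $x,y,q$. Taking $q=2$ and $q=3$ shows that $A$ is constant along lines of two directions, and hence constant. The statement follows.
\end{proof}

The next lemma is the main ingredient in the proof of Theorem~\ref{thm:main}. Its point is that $N$ does not depend on $\eps$.

\begin{lemma}\label{lem:rigid}
There are integers $N\ge2$ and $C\ge1$ and a number $\eta\in(0,\frac14)$ with the following property. Let $\phi$ be convex and admissible on $(-3,3)$, with $|\phi-f|\le\eta$. If $0<\eps<1/N$ and
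\[
|\phi(l\eps)-f(l\eps)|\le20\,\eps^{N+1}\quad\text{for }l=0,1,\ldots,N,
\]
then $|\phi'-f'|\le C\eps$ on $[-2,2]$.
\end{lemma}
\begin{proof}
\emph{Choice of $N$.} Let $\Lambda_\phi(E)$ be the vector of derivatives at $0$, of orders $0,\ldots,N-2$, of the difference of the two sides of~\eqref{ode}. It is linear in $E$ and polynomial in $\phi(0),\ldots,\phi^{(N)}(0)$. The kernel of $\Lambda_f$ decreases with $N$. Since $f$ is analytic, the intersection of these kernels is $\R E_0$, by Lemma~\ref{lem:admissible}. The space of pairs has finite dimension, so we can fix $N\ge2$ with $\ker\Lambda_f=\R E_0$.

\emph{Choice of $\eta$.} Comparing $\phi'$ with difference quotients of step $\sqrt\eta$, and using convexity and $|f''|\le1$, we get $|\phi'-f'|\le3\sqrt\eta$ on $[-2,2]$. Suppose that convex functions $\phi_k$ tend uniformly to $f$ and satisfy~\eqref{ode} with pairs $E_k$ of norm one, and that $E_k\to E$. Then $\phi_k'\to f'$ uniformly on $[-2,2]$. Integration by parts turns~\eqref{ode} into
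\[
\Big[A(t,\phi)\phi'\Big]_0^x-\int_0^x\phi'\,\frac{d}{dt}A(t,\phi)\,dt=\int_0^xB(\phi',t\phi'-\phi)\,dt,
\]
which involves no second derivatives and therefore passes to the limit. Thus $f$ satisfies~\eqref{ode} with the pair $E$, and $E\in\R E_0$. By compactness of the unit sphere, we can now fix $\eta$ so small that the pair $E=(A,B)$ of any $\phi$ as in the statement can be scaled to satisfy
\[
A(0,0)=1,\qquad\|E-E_0\|\le1,\qquad A\ge\tfrac12\ \text{ on }[-3,3]^2.
\]
Dividing~\eqref{ode} by $A$ and differentiating repeatedly shows that $\phi,\phi',\ldots,\phi^{(N+1)}$ are bounded on $[-2,2]$. This bound, like the implied constants below, does not depend on $\phi$ or $\eps$.

\emph{The estimate.} Let $\psi=\phi-f$. The hypothesis and Taylor's formula give
\[
\sum_{k=0}^N\frac{\psi^{(k)}(0)\,\eps^k}{k!}\,l^k=O(\eps^{N+1}),\qquad l=0,\ldots,N.
\]
Inverting a fixed Vandermonde matrix, we find that $\psi^{(k)}(0)=O(\eps)$ for $k\le N$. As $\Lambda_\phi(E)=0$, it follows that $\Lambda_f(E-E_0)=\Lambda_f(E)=O(\eps)$. The pair $E-E_0$ lies in the hyperplane $\{A(0,0)=0\}$, on which $\Lambda_f$ is injective. Hence $E-E_0=O(\eps)$, and so $\phi''=\phi'(1-\phi')+O(\eps)$ on $[-2,2]$. Therefore
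\[
\psi''=(1-\phi'-f')\,\psi'+O(\eps)\qquad\text{and}\qquad\psi'(0)=O(\eps),
\]
and Gronwall's inequality completes the proof.
\end{proof}

\section{Proofs of Theorems~\ref{thm:bent} and~\ref{thm:main}}\label{sec:main}

An \emph{exponential polynomial} in $\xi=(\xi_1,\ldots,\xi_d)$ is a function $P(\xi,e^\xi)$, where $P$ is a polynomial with rational coefficients and $e^\xi=(e^{\xi_1},\ldots,e^{\xi_d})$. We rely on two known results.

\begin{theorem}\label{thm:MW}
\begin{enumerate}
\item \textup{(Macintyre and Wilkie~\cite{MW})} There is a recursive subset of $\Texp$ which, together with the existential sentences in $\Texp$, axiomatises $\Texp$.
\item \textup{(Wilkie~\cite[Theorem~5.1]{Wilkie})} If an exponential polynomial has a zero in $\R^d$, then it has a zero at which some $d$ exponential polynomials vanish and have non-singular Jacobian matrix.
\end{enumerate}
\end{theorem}

A \emph{strict system} is a finite list of inequalities $P_k(\xi,e^\xi)>0$ between exponential polynomials and zero. We call it \emph{solvable} if it has a solution in $(-1,1)^d$. The following lemma is a variant of the argument of~\cite{MW}, with an oracle in place of Schanuel's conjecture.

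\begin{lemma}\label{lem:strict}
$\Texp$ is Turing reducible to the solvability of strict systems.
\end{lemma}
\begin{proof}
It suffices to enumerate, with the oracle, the true existential sentences. Indeed, Theorem~\ref{thm:MW} then lets us enumerate $\Texp$, which contains each sentence or its negation. By introducing new variables and forming products and sums of squares, an existential sentence can be rewritten as the statement that an exponential polynomial $\Theta$ has a zero in $\R^d$.

We claim that $\Theta$ has a zero if and only if there are a $d$-tuple $F$ of exponential polynomials, a rational point $z$ and a rational $\rho>0$ such that
\begin{enumerate}
\item[(i)] $\langle F(\xi),\xi-z\rangle\ge0$ whenever $\rho/2<\|\xi-z\|<\rho$;
\item[(ii)] $\Theta(\xi)^2\le\|F(\xi)\|^2$ whenever $\|\xi-z\|<\rho$.
\end{enumerate}
The failure of either condition is the solvability of a strict system, after the substitution $\xi=b\xi'$ with an integer $b>\|z\|+\rho$. So the claim gives the required enumeration.

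If (i) holds, then $F$ has a zero with $\|\xi-z\|\le3\rho/4$, by Brouwer's theorem. By (ii), it is a zero of $\Theta$. Conversely, let $\alpha$ be a zero of $\Theta$ and a non-singular zero of $F$, as in Theorem~\ref{thm:MW}. Multiply $F$ by a rational matrix close to the inverse of its Jacobian matrix at $\alpha$. Then, for a small rational $\rho$,
\[
\|F(\xi)-(\xi-\alpha)\|\le\tfrac14\|\xi-\alpha\|\quad\text{whenever }\|\xi-\alpha\|<2\rho.
\]
Take $z$ within $\rho/10$ of $\alpha$. In the range of (i) we have
\[
\|F(\xi)-(\xi-z)\|\le\tfrac14\|\xi-z\|+\tfrac\rho8\le\tfrac12\|\xi-z\|,
\]
which gives (i). In the range of (ii) we have $\|F(\xi)\|\ge\frac34\|\xi-\alpha\|$ and $\Theta(\xi)=O(\|\xi-\alpha\|)$. So (ii) holds once $F$ is multiplied by a large integer.
\end{proof}

We now fix some constants, once and for all. Let $N,C,\eta$ be as in Lemma~\ref{lem:rigid}, and let $K\ge18/\eta$ be an integer. For integers $|l|\le3K$, choose rationals $c_l$ with $|c_l-f(l/K)|<1/K$. Let $T$ be the Taylor polynomial of $f$ at $0$ of order $N+1$. Its coefficients are rational, because $f(0)=0$, $f'(0)=\frac12$ and $f''=f'(1-f')$. Choose a rational $\eps_0$ with $0<\eps_0<\min\{1/N,1/(15K)\}$ such that
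\begin{equation}\label{taylor}
|T(l\eps)-f(l\eps)|<\eps^{N+1}\quad\text{for }0<\eps<\eps_0\text{ and }l=0,\ldots,N.
\end{equation}
The reduction uses only the finitely many rational numbers $N,C,K,c_l,\eps_0$ and the coefficients of $T$. They do not depend on the input.

Let a strict system $P_k(\xi,e^\xi)>0$ in $d$ unknowns be given. Call $\tb=(\eps,\xi,y,q)\in(0,\eps_0)\times(-1,1)^{3d}$ \emph{valid} if every $q'\in\R^d$ with $\|q'-q\|_\infty\le(C+33)\eps$ lies in $(0,1)^d$ and satisfies
\[
P_k\Big(\xi,\frac{q_1'}{1-q_1'},\ldots,\frac{q_d'}{1-q_d'}\Big)>0\quad\text{for all }k.
\]
The reason for this definition is that $e^x=f'(x)/(1-f'(x))$. To $\tb$ we attach \emph{test points} $Y_1(\tb),\ldots,Y_L(\tb)$, which come in vertical pairs:
\begin{enumerate}
\item[(a)] the corners $(-6,\pm6)$ and $(6,\pm6)$;
\item[(b)] $(l/K,\ c_l\pm1/K)$, for $|l|\le3K$;
\item[(c)] $(l\eps,\ T(l\eps)\pm\eps^{N+1})$, for $l=0,\ldots,N$;
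\item[(d)] $(\xi_l,\ y_l\pm\eps^2)$ and $(\xi_l+\eps,\ y_l+\eps q_l\pm\eps^2)$, for $l\in[d]$.
\end{enumerate}
The upper point of each pair has \emph{label} $1$ and the lower point has label $0$. Let
\[
\Omega=\big\{Z\in(\R^2)^L:\text{for some valid }\tb,\ \|Z_l-Y_l(\tb)\|<\eps^{N+1}\text{ for all }l\big\}.
\]
This set is open, and a formula defining it in the language of ordered rings can be computed from the system.

\begin{lemma}\label{lem:sound}
Let the pattern of a configuration with first points $\tilde Z_1,\ldots,\tilde Z_L$ certify $\Omega$. Let $\gamma$ be convex and admissible on an open interval containing the abscissae of these points. Suppose that $\tilde Z_l$ lies strictly above the graph of $\gamma$ if and only if the $l$-th test point has label $1$. Then the strict system is solvable, and $\gamma$ is not affine.
\end{lemma}
\begin{proof}
Let $Z^*\in\Omega$ and $G$ be given by the certificate, let $\tb$ be a valid vector corresponding to $Z^*$, and let $g$ be the projective map induced by $G$. Note that $\eps^{N+1}<\frac12$, and that the test points in (b), (c) and (d) lie in $[-3,3]^2$. By (a), the convex hull $\Delta$ of the $Z_l^*$ satisfies $[-5,5]^2\subset\Delta\subset[-7,7]^2$.

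Let $D$ be the set of $z\in\Delta$ for which $g(z)$ lies strictly above the graph of $\gamma$. It is convex, and it contains exactly those $Z_l^*$ that have label $1$. In particular, it contains a segment passing above the square $[-5,5]^2$. Hence
\[
\phi(x)=\inf\{v:(x,v)\in D\}
\]
is a convex function $[-5,5]\to[-7,7]$, and it is $14$-Lipschitz on $[-4,4]$. A point of $[-5,5]^2$ belongs to $D$ if it is strictly above the graph of $\phi$, and does not if it is strictly below. Therefore each pair $(x,v\pm\theta)$ in (b), (c) or (d) gives
\begin{equation}\label{pair}
|\phi(x)-v|\le\theta+15\,\eps^{N+1}.
\end{equation}

By (b), we have $|\phi-f|\le3/K$ at the points $l/K$. As $f$ is $1$-Lipschitz, $|\phi-f|\le18/K\le\eta$ on $[-3,3]$. So the graph of $\phi$ over $[-3,3]$ lies in the interior of $\Delta$ and on the boundary of $D$. Consequently, $g$ maps it into the graph of $\gamma$.

Write $g=(g_1,g_2)$. The function $\Psi=g_2-\gamma\circ g_1$ is smooth in the interior of $\Delta$, has non-zero gradient, and vanishes on this part of the graph of $\phi$. Its derivative in the vertical direction cannot vanish there. Otherwise, since $\phi$ is Lipschitz, the identity $\Psi(x,\phi(x))=0$ would force the horizontal derivative to vanish as well. By the implicit function theorem, $\phi$ is smooth on $(-3,3)$. By Lemma~\ref{lem:admissible}, it is admissible.

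Now (c), \eqref{taylor} and~\eqref{pair} give $|\phi(l\eps)-f(l\eps)|\le17\eps^{N+1}$ for $l=0,\ldots,N$. Lemma~\ref{lem:rigid} yields $|\phi'-f'|\le C\eps$ on $[-2,2]$. By (d), \eqref{pair} and the mean value theorem, $|\phi'-q_l|\le32\eps$ at some point of $(\xi_l,\xi_l+\eps)$. Hence
\[
|f'(\xi_l)-q_l|\le(C+33)\eps\quad\text{for all }l\in[d].
\]
Taking $q_l'=f'(\xi_l)$ in the definition of validity shows that $\xi$ solves the system.

If $\gamma$ were affine, then $\phi$ would be affine on $[-3,3]$, and so $f(3)+f(-3)-2f(0)\le4\eta<1$. But the left side equals $2\log\cosh\frac32>1$.
\end{proof}

Let $M$ be the integer that Lemma~\ref{lem:machine} assigns to $\Omega$. Let $\mL$ be the set of zero-one matrices, with at most $2M+4$ rows and at most $2M+4$ columns, that have a row $i_0$, sets of rows $I_1,I_2$ and columns $j_1,j_2$ such that:
\begin{enumerate}
\item[(L1)] the first $L$ entries of row $i_0$ are the labels of the test points;
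\item[(L2)] the rows in $I_1$ form a matrix that certifies $\Omega$, and so do the rows in $I_2$;
\item[(L3)] in columns $(j_1,j_2)$, the rows in $I_1$ read $(1,0)$ and the rows in $I_2$ read $(0,1)$.
\end{enumerate}
The set $\mL$ is finite and can be computed from the strict system.

\begin{lemma}\label{lem:list}
If the strict system is solvable, then $\mL$ meets $\mathcal P(\fG_1)$. If $\mL$ contains the pattern of a GNE of any game, then the strict system is solvable.
\end{lemma}
\begin{proof}
Let $\xi$ be a solution, and put $y_l=f(\xi_l)$ and $q_l=f'(\xi_l)$. For small $\eps$, the vector $\tb=(\eps,\xi,y,q)$ is valid. The test points with label $1$ lie strictly above the graph of $f$, and the others strictly below it; for (d) this follows from $|f''|\le1$. Hence some $Z$ in the dense subset of Lemma~\ref{lem:machine} has the same property.

Apply that lemma to $Z$ twice, with the intervals $(-1,0)$ and $(-2,-1)$. Take the union of the two configurations, and let $I_1$ and $I_2$ be their sets of lines. Adding columns to a certificate leaves it a certificate, so (L2) holds. Add the points $(-R,R)$ and $(R,-R)$, with $R$ large, as columns $j_1$ and $j_2$. The ranges of the slopes give (L3). Finally, add a line of slope $-1$ so far below all points that the hypothesis of Lemma~\ref{lem:realise} holds. The second part of that lemma gives a GNE of a game in $\fG_1$ whose risk neutral player satisfies (L1). Its pattern belongs to $\mL$.

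Conversely, let a GNE of some game have its pattern in $\mL$, and take the points $(s_j,w_j)$ of Lemma~\ref{lem:threshold}. By the symmetry in (L2) and (L3), we may assume that $s_{j_1}\le s_{j_2}$. We distinguish two cases.

Suppose first that $w_{j_1}\le w_{j_2}$. A player with $a_i<1$ has a decreasing threshold, so if she invests in $j_1$ then she invests in $j_2$. By (L3), all players in $I_1$ have $a_i=1$. Their curves are straight in the linear chart.

Suppose next that $w_{j_1}>w_{j_2}$. A player with $a_i=1$ has a non-decreasing threshold, so if she invests in $j_2$ then she invests in $j_1$. By (L3), all players in $I_2$ have $a_i<1$. Their curves are straight in the logarithmic chart.

In both cases, (L2) gives a chart in which the CPRs and some straight lines form a configuration whose pattern certifies $\Omega$. In this chart the curve of player $i_0$ is the graph of a convex admissible function, by Lemma~\ref{lem:admissible}. By (L1) and Lemma~\ref{lem:sound}, the system is solvable.
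\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bent}]
Take any solvable strict system, and let $S\in\mL\cap\mathcal P(\fG_1)$ be given by Lemma~\ref{lem:list}. If $S$ were a point-line pattern, then Lemma~\ref{lem:sound} would apply to the lines in $I_1$, with $\gamma$ the affine function whose graph is the line of row $i_0$. This contradicts the last assertion of that lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\fG\supset\fG_1$. By Lemma~\ref{lem:list}, a strict system is solvable if and only if the finite, computable set $\mL$ meets $\mathcal P(\fG)$. The first statement now follows from Lemma~\ref{lem:strict}.

For the second statement, let $S$ be a zero-one matrix. By Lemmas~\ref{lem:foc} and~\ref{lem:interp}, we have $S\in\mathcal P(\fG_c)$ if and only if there exist $\xb\in C_m^n$ and real numbers $a_i\in(0,1]$, $k_i>0$, $r_j>0$, $\kappa_i$, $\hat p_j$, $\beta_j$ such that:
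\begin{itemize}
\item $x_{ij}>0$ exactly when $S_{ij}=1$;
\item for each $j$, either $X_j=\hat p_j=0$, or $0<X_j<1$ and $(X_j,\hat p_j,\beta_j)$ satisfies~\eqref{jet};
\item the conditions of Lemma~\ref{lem:foc} hold with $r_j^{a_i}(1-\hat p_j)-k_i\hat p_j$ in place of $\mF_{ij}(X_j)$, and $-(r_j^{a_i}+k_i)\beta_j$ in place of $\mF_{ij}'(X_j)$.
\end{itemize}
Writing $r_j=e^{u_j}$ and $r_j^{a_i}=e^{a_iu_j}$ turns this into a sentence about the real exponential field, computable from $S$. For $\fG_1$ we add the defining conditions on the $a_i$ and $k_i$. So both sets reduce to $\Texp$, and the theorem follows.
\end{proof}

\section{Concluding remarks and conjectures}\label{sec:end}

The hardness in Theorem~\ref{thm:lines} comes from not knowing the sensitivity parameters. Suppose that rational values $a_i\in(0,1)$ are prescribed. By Lemmas~\ref{lem:threshold} and~\ref{lem:realise}, a matrix without zero columns is then a pattern if and only if one can choose $\sigma_j,\tau_j,b_i$ such that $h_{ij}\ge1$ when $S_{ij}=1$ and $h_{ij}\le0$ when $S_{ij}=0$. This is a linear program. If the prescribed values are all equal, then the lines are parallel and the sets of effective CPRs are nested, as in the game of~\cite{SGM}.

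A pattern does not distinguish a tiny investment from a large one, and the contrast between $a_i<1$ and $a_i=1$ depends on this. We have not studied the matrices that record investments above a fixed positive amount. Moreover, the reduction in Theorem~\ref{thm:main} is not a polynomial time reduction, and its constants come from a compactness argument. In particular, we do not know the size of the smallest matrix as in Theorem~\ref{thm:bent}.

Finally, the second part of Theorem~\ref{thm:main} uses constant rates of return only through Lemma~\ref{lem:interp}, which describes the possible values and derivatives at the equilibrium. For arbitrary rates of return, the concavity of all the $\mF_{ij}$ is a system of differential inequalities in $\mR_j$ and $p_j$, and we have no such description. We expect the conclusion to persist.

\begin{conjecture}\label{conj}
The set of patterns of all Fragile multi-CPR Games satisfying Assumption~\ref{ass} is Turing equivalent to $\Texp$.
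\end{conjecture}

\begin{thebibliography}{99}

\bibitem{BG} A.~Berarducci, F.~Gallinaro, On the elementary theory of the real exponential field, arXiv:2603.08365 (2026).

\bibitem{CH} J.~Cardinal, U.~Hoffmann, Recognition and complexity of point visibility graphs, arXiv:1503.07082 (2015).

\bibitem{HHKV} T.~Hankala, M.~Hannula, J.~Kontinen, J.~Virtema, Complexity of neural network training and ETR: extensions with effectively continuous functions, \emph{Proc.\ AAAI} (2024).

\bibitem{Hota} A.~R.~Hota, S.~Garg, S.~Sundaram, Fragility of the commons under prospect-theoretic risk attitudes, \emph{Games Econom.\ Behav.} 98 (2016), 135--164.

\bibitem{IZBK} O.~Isac, Y.~Zohar, C.~Barrett, G.~Katz, DNN verification, reachability, and the exponential function problem, \emph{Proc.\ CONCUR} (2023).

\bibitem{KT} D.~Kahneman, A.~Tversky, Prospect theory: an analysis of decision under risk, \emph{Econometrica} 47 (1979), 263--291.

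\bibitem{MW} A.~Macintyre, A.~J.~Wilkie, On the decidability of the real exponential field, in: \emph{Kreiseliana}, A~K~Peters (1996), 441--467.

\bibitem{Matousek} J.~Matou\v{s}ek, Intersection graphs of segments and $\exists\R$, arXiv:1406.2636 (2014).

\bibitem{Mnev} N.~E.~Mn\"ev, The universality theorems on the classification problem of configuration varieties and convex polytopes varieties, in: \emph{Topology and Geometry, Rohlin Seminar}, Lecture Notes in Math.\ 1346, Springer (1988), 527--543.

\bibitem{Moulton} F.~R.~Moulton, A simple non-Desarguesian plane geometry, \emph{Trans.\ Amer.\ Math.\ Soc.} 3 (1902), 192--195.

\bibitem{PPATP} C.~Pelekis, P.~Promponas, J.~Alvarado, E.~E.~Tsiropoulou, S.~Papavassiliou, A Fragile multi-CPR Game, arXiv:2102.12820 (2021).

\bibitem{Peters} D.~Peters, Recognising multidimensional Euclidean preferences, \emph{Proc.\ AAAI} (2017).

\bibitem{Sauer} N.~Sauer, On the density of families of sets, \emph{J.\ Combin.\ Theory Ser.\ A} 13 (1972), 145--147.

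\bibitem{Shor} P.~W.~Shor, Stretchability of pseudolines is NP-hard, in: \emph{Applied Geometry and Discrete Mathematics}, DIMACS Ser.\ 4, Amer.\ Math.\ Soc.\ (1991), 531--554.

\bibitem{SGM} I.~M.~Sonin, G.~Gaitsgori, Y.~Malinovsky, The game of marginal utilities, arXiv:2608.10373 (2026).

\bibitem{Tarski} A.~Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}, 2nd ed., University of California Press (1951).

\bibitem{Wilkie} A.~J.~Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, \emph{J.\ Amer.\ Math.\ Soc.} 9 (1996), 1051--1094.

\end{thebibliography}

\end{document}
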